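# A short proof of the global Karush-John conditions for polynomial problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schichl and Neumaier showed that a feasible point of a real polynomial optimization problem, with one or several objectives, is a global weak Pareto minimum exactly when a certain polynomial identity holds. They deduced this from the Positivstellensatz. We give a short proof that assumes no result of real algebraic geometry. The difficult step is to pass from a solution in an ordered field to a real solution. We carry it out by adjoining one element of least degree to a maximal subfield, without quantifier elimination, root counting or the fundamental theorem of algebra.

We also derive their local conditions, for continuously differentiable data and inequalities $C(x)\ge0$ with convex $C$, by a variant of a known penalty argument.

**Keywords:** Artin-Lang theorem, global optimality, Karush-John conditions, ordered field, Positivstellensatz, transposition theorem

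**2020 MSC Classification:** 90C23, 90C46, 12D15

## 1 Introduction

This paper gives an elementary proof of the main result of Schichl & Neumaier [17, Theorem 2.4], the **global Karush-John conditions**. These characterize the global weak Pareto minima of a polynomial problem by an algebraic certificate. They require no convexity, compactness or constraint qualification.

A point is optimal when the system describing better feasible points has no solution. The theorem therefore rests on a certificate for the unsolvability of polynomial systems. In [17] this is supplied by the Positivstellensatz of Krivine [12] and Stengle [19], quoted from Bochnak et al. [5]. Nearly all of the difficulty lies in that quotation, so a simpler proof has to simplify the Positivstellensatz itself.

The standard proofs of the Positivstellensatz have two parts; see Schweighofer [18, Chapters 1 and 3] for a recent account. The short part shows that a system without a certificate is solvable in some ordered field containing $\mathbb R$. The long part shows that it is then solvable in $\mathbb R$. There are three established ways of doing the latter.

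- *Quantifier elimination.* Elementary versions are due to Cohen [7] and Hörmander [10]; see also [5, Section 1.4] and Swan [20]. One determines the possible sign patterns of a family of polynomials for all values of the parameters, including the degenerate ones.
- *Specialization*, after Artin [1] and Lang [13, Chapter XI]. In its usual form, this is an induction on the transcendence degree. It uses primitive elements, the factorization of polynomials over a real closed field, and Sturm's theorem. Knebusch [11] and Becker & Spitzlay [3] replace Sturm's theorem by quadratic forms.
- *Model theory*, after Robinson [16]. This combines the uniqueness of the real closure with a compactness argument.

Our proof is of the second kind, but needs none of the tools just listed. We take a maximal subfield whose finite subsets can be mapped homomorphically to $\mathbb R$ with their signs intact, and an element $t$ of least degree outside it. All roots of polynomials of lower degree then lie in the subfield. So the signs to be preserved at $t$ are controlled by the two endpoints of a single interval, and these endpoints can already be mapped to $\mathbb R$. No roots are counted, and the same step handles algebraic and transcendental $t$. The prerequisites are Zorn's lemma, basic facts on field extensions, and one-variable calculus.

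The ingredients have precedents. Lemmas 2.1 and 2.2 and their proofs are classical, going back to Artin & Schreier [2] and Krivine [12]. The statement of Theorem 2.3 is a form of the Artin-Lang theorem. Its proof is closest in spirit to the treatments of the real closure by Gross & Hafner [8] and Zassenhaus [21], where arguments by degree take the place of Sturm's theorem. Closing a family under differentiation to obtain monotonicity is the idea behind Thom's lemma and [7, 10]. Our contribution is to apply these ideas directly to finite specializations, which reduces the long part to one extension step. We do not know an earlier source for this argument.

Section 2 proves the facts on ordered fields. Section 3 deduces a polynomial transposition theorem and the global conditions. Section 4, which is independent of the others, treats the local conditions of [17, Theorem 4.1].

**Notation.** Rings are commutative with $1$. We write $\mathbb R[x]=\mathbb R[x_1,\dots,x_n]$, and $SOS$ for the set of sums of squares in this ring. The letter $X$ is a single indeterminate. For a vector $G$ and a multiindex $\alpha$, we put $G^\alpha=\prod_i G_i^{\alpha_i}$ and $|\alpha|=\sum_i\alpha_i$. Inequalities between vectors, the infimum, and the positive part $v_+$ are taken componentwise. Thus $\inf\{u,v\}=0$ says that $u,v\ge0$ and $u_iv_i=0$ for all $i$. The all-one vector is $e$, and $\|\cdot\|$ is the Euclidean norm.

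## 2 Ordered fields and real specializations

A **cone** in a ring $A$ is a subset that contains all squares and is closed under addition and multiplication. If $T$ is a cone and $a\in A$, then $T+aT$ is a cone containing $T$ and $a$.

**2.1 Lemma. (Orderings from cones)**

*Let $T$ be a cone in a ring $A$, and let $M\subseteq T$ be multiplicatively closed with $1\in M$. If $0\notin M+T$, there is a homomorphism from $A$ to an ordered field that is nonnegative on $T$ and positive on $M$.*

*Proof.* By Zorn's lemma we may enlarge $T$ to a cone that is maximal subject to $0\notin M+T$. Then
$$a,b\notin T\quad\Longrightarrow\quad -ab\notin T. \tag{1}$$
Indeed, maximality gives $\mu+s=-at$ and $\mu'+s'=-bt'$ with $\mu,\mu'\in M$ and $s,s',t,t'\in T$. Multiplying these equations, we obtain
$$\mu\mu'+(\mu s'+\mu's+ss')+(-ab)tt'=0,$$
which excludes $-ab\in T$.

Taking $b=-a$ in (1) shows that $T\cup-T=A$. Hence $I=T\cap-T$ is an ideal, and it is disjoint from $M$. If $a,b\notin I$, we can change their signs so that $a,b\notin T$, and (1) gives $ab\notin I$. So $A/I$ is an integral domain. The image of $T$ is the set of nonnegative elements of an ordering of $A/I$, and this ordering extends to the field of fractions. □

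**2.2 Lemma. (Intermediate values)**

*Every ordered field has an ordered extension field $K$ with the following property.*

(IV) *If $p\in K[X]$, $a<b$ in $K$, and $p(a)p(b)<0$, then $p$ has a root in $(a,b)$.*

*Proof.* By Zorn's lemma there is a maximal ordered extension $K$ inside an algebraic closure. We prove (IV) by induction on $d=\deg p$. The case $d\le1$ is clear. If $p$ is reducible, the induction hypothesis applies to a factor that changes sign.

Suppose that $p$ is irreducible and $d\ge2$. By maximality, the ordering of $K$ does not extend to the field $K[X]/(p)$. By Lemma 2.1 with $M=\{1\}$, the cone generated in this field by the nonnegative elements of $K$ contains $-1$. Thus
$$1+\sum_i c_iu_i^2=ph$$
with $0\le c_i\in K$, $u_i,h\in K[X]$ and $\deg u_i<d$. The left side has degree at most $2d-2$ and is positive everywhere on $K$. Hence $\deg h<d$ and $h(a)h(b)<0$, while $h$ has no root in $K$. This contradicts the induction hypothesis. □

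Let $W$ be a finite subset of an ordered field containing $\mathbb R$. A **specialization** of $W$ is a homomorphism of $\mathbb R$-algebras $\varphi:\mathbb R[W]\to\mathbb R$ such that $\operatorname{sign}\varphi(w)=\operatorname{sign}w$ for all $w\in W$. The next theorem is the central step.

**2.3 Theorem. (Specialization theorem)**

*Every finite subset of an ordered field $K\supseteq\mathbb R$ has a specialization.*

*Proof.* By Lemma 2.2 we may assume (IV). Call an $\mathbb R$-subalgebra of $K$ *good* if each of its finite subsets has a specialization. Since $\mathbb R$ is good and unions of chains of good subalgebras are good, there is a maximal good subalgebra $E$. A specialization of the numerators and denominators of finitely many fractions extends to these fractions and preserves their signs. So the field of fractions of $E$ is good, and $E$ is a field.

Suppose that $E\ne K$. Choose $t\in K\setminus E$ of least degree $d\ge2$ over $E$, counting transcendental elements as having degree $\infty$. After replacing $t$ by one of $\pm t,\pm1/t$, we have $0<t<1$. Let $p$ be the monic minimal polynomial of $t$ over $E$, or $p=0$ if $d=\infty$. We show that $E[t]$ is good, contrary to maximality.

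Let $W\subseteq E[t]$ be finite. Its nonzero elements have the form $q(t)$, with $q$ in a finite set $Q\subseteq E[X]$ of nonzero polynomials of degree less than $d$. Add $X$ and $1-X$ to $Q$. Then add all nonzero derivatives, of every order $\ge1$, of $p$ and of the members of $Q$. All degrees in $Q$ are still less than $d$.

*Step 1: an interval with endpoints in $E$.* By the choice of $d$, all roots in $K$ of members of $Q$ lie in $E$. These roots include $0$ and $1$. Let $a$ be the largest one below $t$, and $b$ the smallest one above $t$. Put $\sigma_q=\operatorname{sign}q(t)$. By (IV), each $q\in Q$ satisfies
$$\sigma_q\,q>0\ \text{ on }(a,b),\qquad \sigma_q\,q(a)\ge0,\qquad \sigma_q\,q(b)\ge0. \tag{2}$$

*Step 2: if $p\neq0$, then $p(a)p(b)<0$.* This is Rolle's argument. Since $p$ is irreducible of degree at least $2$, it does not vanish at $a,b\in E$. Since $p'\in Q$, the roots of $p$ in $(a,b)$ are simple. If $u<v$ were consecutive ones, then $p=(X-u)(X-v)h$ with $h$ having no root in $[u,v]$, and (IV) would give
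$$p'(u)p'(v)=-(v-u)^2h(u)h(v)<0,$$
contradicting (2). Therefore $p=(X-t)g$, where $g$ has no root in $[a,b]$. By (IV) again,
$$p(a)p(b)=(a-t)(b-t)g(a)g(b)<0.$$

*Step 3: passing to $\mathbb R$.* Let $W_0\subseteq E$ consist of $a$, $b$ and $b-a$, together with the coefficients and the values at $a$ and $b$ of all polynomials in $Q\cup\{p\}$. Take a specialization $\varphi$ of $W_0$. We denote its action on elements, and on the coefficients of polynomials, by a bar.

We have $\bar a<\bar b$, and the real polynomial $\bar p$ has a root $\tau\in(\bar a,\bar b)$. This follows from Step 2 if $p\ne0$, and is trivial if $p=0$. Since $p$ is monic or zero, it generates the kernel of the map $\mathbb R[W_0][X]\to K$ given by $X\mapsto t$. Hence $\varphi$ extends to $\mathbb R[W_0][t]\supseteq W$ with $\varphi(t)=\tau$.

We claim that
$$\sigma_q\,\bar q>0\ \text{ on }(\bar a,\bar b)\qquad\text{for all }q\in Q, \tag{3}$$
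and use induction on $\deg q$. A constant $q$ lies in $W_0$ and keeps its sign. Otherwise $q'\in Q$, so by induction $\sigma_q\bar q$ is strictly monotone on $[\bar a,\bar b]$. By (2) and the choice of $W_0$, it is nonnegative at both endpoints. It is therefore positive between them.

By (3), $\varphi(q(t))=\bar q(\tau)$ has the sign of $q(t)$ for every $q\in Q$. So $\varphi$ restricts to a specialization of $W$, as required. □

**2.4 Example.** To illustrate the extension step, let $E=\mathbb R(\varepsilon)$ with $\varepsilon$ positive and infinitesimal, and let $t=\sqrt\varepsilon$ and $W=\{t-\varepsilon,\,1-3t\}$. Then $p=X^2-\varepsilon$, and Step 1 gives $a=\varepsilon$, $b=1/3$. The values in Step 2 are $p(a)=\varepsilon^2-\varepsilon<0$ and $p(b)=1/9-\varepsilon>0$. Any real $\bar\varepsilon\in(0,1/9)$ defines a specialization of $W_0$, and $\tau=\sqrt{\bar\varepsilon}$ keeps both elements of $W$ positive.

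## 3 Global optimality conditions for polynomial problems

For a vector $B$ of $\ell$ polynomials, let $B_S$ be the vector of the $2^\ell$ **squarefree products** $B^\beta$, $\beta\in\{0,1\}^\ell$. One of its entries is $1$. We first obtain the Positivstellensatz, in the form of [17, Theorem 2.2].

**3.1 Theorem. (Polynomial transposition theorem)**

*Let $C\in\mathbb R[x]^m$, $F\in\mathbb R[x]^r$ and $G\in\mathbb R[x]^k$, and let $B$ be the concatenation of $C$ and $G$. Precisely one of the following statements is true.*

*(i) Some $x\in\mathbb R^n$ satisfies $C(x)\ge0$, $F(x)=0$ and $G(x)>0$.*

*(ii) $G^\alpha+Y^TB_S+Z^TF=0$ for some $\alpha\in\mathbb N_0^k$, $Y\in SOS^{2^{m+k}}$ and $Z\in\mathbb R[x]^r$.*

*Proof.* At a point as in (i), the left side of the identity in (ii) is positive. So the two statements exclude each other.

Let $T$ be the set of all polynomials $Y^TB_S+Z^TF$ with $Y,Z$ as in (ii). It is a cone, because a product of two entries of $B_S$ is a square times an entry of $B_S$. It contains all $C_j$, all $\pm F_j$, and the set $M=\{G^\alpha\mid\alpha\in\mathbb N_0^k\}$.

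If (ii) fails, then $0\notin M+T$, and Lemma 2.1 gives a homomorphism $\pi$ from $\mathbb R[x]$ to an ordered field $K$. It is injective on $\mathbb R$, which we identify with its image. The point $\xi=(\pi(x_1),\dots,\pi(x_n))\in K^n$ satisfies
$$C(\xi)\ge0,\qquad F(\xi)=0,\qquad G(\xi)>0.$$
By Theorem 2.3, the set of all components of $\xi$, $C(\xi)$ and $G(\xi)$ has a specialization $\varphi$. Since $g(\varphi(\xi))=\varphi(g(\xi))$ for every $g\in\mathbb R[x]$, the real point $\varphi(\xi)$ satisfies (i). □

Now consider the problem
$$\min\ f(x)\qquad\text{s.t.}\quad C(x)\ge0,\quad F(x)=0, \tag{4}$$
with $k\ge1$ objectives, $m$ inequalities and $r$ equations. A feasible point $\hat x$ is a **global weak Pareto minimum** if no feasible $x$ satisfies $f(x)<f(\hat x)$. It is a **local** one if no such $x$ lies in some neighborhood of $\hat x$. For $k=1$ these are the usual global and local minima.

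**3.2 Theorem. (Global Karush-John conditions)**

*Let $f,C,F$ be vectors of real polynomials, and let $\hat x$ be feasible for (4). Put $G=f(\hat x)-f$, and let $B$ be the concatenation of $C$ and $G$. The following statements are equivalent.*

*(i) $\hat x$ is a global weak Pareto minimum.*

*(ii) There are $y_0\in SOS$, $Y\in SOS^{2^{m+k}}$, $Z\in\mathbb R[x]^r$ and $\alpha\in\mathbb N_0^k$ with $|\alpha|>0$ such that*
$$G^\alpha+y_0+Y^TB_S+Z^TF=0\quad\text{in }\mathbb R[x]. \tag{5}$$

*Every such identity also satisfies*
$$y_0(\hat x)=0,\qquad \inf\{Y(\hat x),B_S(\hat x)\}=0,\qquad F(\hat x)=0, \tag{6}$$
$$B_S'(\hat x)^TY(\hat x)+F'(\hat x)^TZ(\hat x)=\begin{cases}f_i'(\hat x)^T&\text{if }|\alpha|=\alpha_i=1,\\ 0&\text{if }|\alpha|>1.\end{cases} \tag{7}$$

(In [17] the length of $Y$ is printed as $2^{m+1}$, which is the length of $B_S$ when $k=1$.)

*Proof.* Statement (i) says that the system $C\ge0$, $F=0$, $G>0$ has no real solution. The term $y_0$ can be absorbed into the coefficient of the entry $1$ of $B_S$. So by Theorem 3.1, (i) holds if and only if (5) has a solution with some $\alpha\in\mathbb N_0^k$.

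Evaluate any such solution at $\hat x$. There $F$ vanishes, while $G^\alpha$, $y_0$ and all products $Y_j(B_S)_j$ are nonnegative. Hence each of them vanishes. This proves (6). It also excludes $\alpha=0$, which completes the proof of the equivalence.

A nonnegative polynomial has zero gradient wherever it vanishes. So (6) gives $y_0'(\hat x)=0$ and $(B_S)_j(\hat x)\,Y_j'(\hat x)=0$ for all $j$. Since $G(\hat x)=0$, the derivative of $G^\alpha$ at $\hat x$ is $-f_i'(\hat x)$ if $|\alpha|=\alpha_i=1$, and zero if $|\alpha|>1$. Differentiating (5) at $\hat x$ now gives (7). □

## 4 The local Karush-John conditions

The second optimality theorem of [17] concerns smooth problems. Its point is that the multipliers of the constraints $C(x)\ge0$, with $C$ convex, can be left out of the nontriviality condition. It is proved there with the inverse function theorem, linear transposition theorems, and an analysis of implicit equations.

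The penalty method of McShane [15] makes these tools unnecessary. The sign argument at the end of the following proof is that of Hestenes [9] and Bertsekas & Ozdaglar [4], and the shift of the objective is as in Clarke [6]. We only combine these known devices.

**4.1 Theorem. (Local Karush-John conditions)**

*Let $f,C,F$ be continuously differentiable on a neighborhood $U$ of a local weak Pareto minimum $\hat x$ of (4), and let the components of $C$ be convex on $U$. Then there are $w\in\mathbb R^k$, $y\in\mathbb R^m$ and $z\in\mathbb R^r$ with $w\ge0$, $(w,z)\ne0$, and*
$$f'(\hat x)^Tw=C'(\hat x)^Ty+F'(\hat x)^Tz, \tag{8}$$
$$\inf\{y,C(\hat x)\}=0,\qquad F(\hat x)=0. \tag{9}$$

*Proof.* Choose a closed ball $V\subseteq U$ centered at $\hat x$ that contains no feasible $x$ with $f(x)<f(\hat x)$. For $\delta>0$, the vector
$$\rho_\delta(x)=\Big(\big(f(x)-f(\hat x)+\delta e\big)_+,\ \big(-C(x)\big)_+,\ -F(x)\Big)$$
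is nonzero throughout $V$. Since $s\mapsto(s_+)^2$ is continuously differentiable, so is $\|\rho_\delta\|$ in the interior of $V$.

Let $x_\delta$ minimize $\|\rho_\delta(x)\|+\|x-\hat x\|^2$ on $V$. Comparison with $\hat x$ gives $\|x_\delta-\hat x\|^2\le\delta\sqrt k$. For small $\delta$ the point $x_\delta$ is therefore interior, and
$$f'(x_\delta)^Tw_\delta-C'(x_\delta)^Ty_\delta-F'(x_\delta)^Tz_\delta+2(x_\delta-\hat x)=0,$$
where $(w_\delta,y_\delta,z_\delta)=\rho_\delta(x_\delta)/\|\rho_\delta(x_\delta)\|$. Along some sequence $\delta\to0$, these unit vectors converge to a unit vector $(w,y,z)$. It satisfies $w,y\ge0$ and (8).

If $y_j>0$, then $C_j(x_\delta)<0$ for all sufficiently small $\delta$ in the sequence. Since $\hat x$ is feasible, this gives $C_j(\hat x)=0$, and (9) follows.

Suppose that $(w,z)=0$. Then $y\ne0$, so $y^TC(x_\delta)<0$ for all sufficiently small $\delta$ in the sequence. But by (8) and (9), the convex function $y^TC$ has gradient zero and value zero at $\hat x$. It is therefore nonnegative on $V$, a contradiction. □

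## 5 Conclusions

The global Karush-John conditions for polynomial problems, together with the Positivstellensatz behind them, follow from two short classical lemmas and the extension step in Theorem 2.3. The saving comes from asking only for what the application needs: one real point with finitely many prescribed signs. For an element of least degree, one interval suffices to find such a point.

The argument is not constructive. It gives neither quantifier elimination nor a bound on the degrees in (5). The theorem of [17] asserts no such bound, and the much longer proof of the Positivstellensatz by Lombardi et al. [14] provides one.

## References

[1] E. Artin, Über die Zerlegung definiter Funktionen in Quadrate, Abh. Math. Sem. Univ. Hamburg 5 (1927), 100–115.

[2] E. Artin and O. Schreier, Algebraische Konstruktion reeller Körper, Abh. Math. Sem. Univ. Hamburg 5 (1927), 85–99.

[3] E. Becker and K.-J. Spitzlay, Zum Satz von Artin-Schreier über die Eindeutigkeit des reellen Abschlusses eines angeordneten Körpers, Comment. Math. Helv. 50 (1975), 81–87.

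[4] D.P. Bertsekas and A.E. Ozdaglar, Pseudonormality and a Lagrange multiplier theory for constrained optimization, J. Optim. Theory Appl. 114 (2002), 287–343.

[5] J. Bochnak, M. Coste and M.-F. Roy, Real Algebraic Geometry, Springer, Berlin 1998.

[6] F.H. Clarke, A new approach to Lagrange multipliers, Math. Oper. Res. 1 (1976), 165–174.

[7] P.J. Cohen, Decision procedures for real and p-adic fields, Comm. Pure Appl. Math. 22 (1969), 131–151.

[8] H. Gross and P. Hafner, Über die Eindeutigkeit des reellen Abschlusses eines angeordneten Körpers, Comment. Math. Helv. 44 (1969), 491–494.

[9] M.R. Hestenes, Optimization Theory: The Finite Dimensional Case, Wiley, New York 1975.

[10] L. Hörmander, The Analysis of Linear Partial Differential Operators II, Appendix A, Springer, Berlin 1983.

[11] M. Knebusch, On the uniqueness of real closures and the existence of real places, Comment. Math. Helv. 47 (1972), 260–269.

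[12] J.-L. Krivine, Anneaux préordonnés, J. Analyse Math. 12 (1964), 307–326.

[13] S. Lang, Algebra, revised 3rd edition, Springer, New York 2002.

[14] H. Lombardi, D. Perrucci and M.-F. Roy, An elementary recursive bound for effective Positivstellensatz and Hilbert's 17th problem, Mem. Amer. Math. Soc. 263 (2020), no. 1277.

[15] E.J. McShane, The Lagrange multiplier rule, Amer. Math. Monthly 80 (1973), 922–925.

[16] A. Robinson, On ordered fields and definite functions, Math. Ann. 130 (1955), 257–271.

[17] H. Schichl and A. Neumaier, Transposition theorems and qualification-free optimality conditions, SIAM J. Optim. 17 (2006), 1035–1055. Theorem numbers refer to the manuscript of February 20, 2006.

[18] M. Schweighofer, Real Algebraic Geometry, Positivity and Convexity, lecture notes (2022), arXiv:2205.04211.

[19] G. Stengle, A Nullstellensatz and a Positivstellensatz in semialgebraic geometry, Math. Ann. 207 (1974), 87–97.

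[20] R.G. Swan, Tarski's principle and the elimination of quantifiers, expository notes. `https://math.uchicago.edu/~swan/expo/Tarski.pdf`

[21] H. Zassenhaus, A real root calculus, pp. 383–392 in: Computational Problems in Abstract Algebra (J. Leech, ed.), Pergamon, Oxford 1970.
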